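\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\1}{\bm{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dto}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Long Clusters of Extremes of Markov Chains:\\ Uniform Approximation and the Limits of Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail chain of a regularly varying Markov chain is defined as a weak limit over a fixed number of time steps. We show that it also describes clusters of extremes of any length. If the forward and the backward tail chain both drift towards zero, the probability of a run or a cluster of $m$ exceedances is approximated with a relative error that vanishes uniformly in $m$, and the approximation extends to the path of the cluster. The convergence rate required of the transition kernel is identified by an exact integral test. The result covers stochastic recurrence equations and the usual copula-based Markov models. From forward and backward increments at $k$ exceedances we then build a nonparametric estimator of these probabilities. Its logarithmic error is of order $m/\sqrt{k}$, simultaneously for all $m$, and is asymptotically normal. It is thus consistent for clusters far longer than any in the sample. Under polynomial second-order conditions, no estimator can extrapolate further.
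\end{abstract}

\section{Introduction}

The damage done by a heat wave, a flood or a turbulent market depends on how long the episode lasts as well as on how high it peaks. For height, extreme value theory says how far one may go beyond the data. With $k$ observations above a threshold $u$, the probability of exceeding $x$ can be estimated with vanishing relative error as long as $\log(x/u)=o(\sqrt k)$ (de Haan and Ferreira, 2006, Chapter~4). This paper gives the corresponding theory for duration.

Extrapolation in time needs structure, and the Markov property supplies it. After a large value, a regularly varying Markov chain behaves like a geometric random walk, its tail chain (Smith, 1992; Perfekt, 1994; Segers, 2007; Jan{\ss}en and Segers, 2014). A single increment law then assigns a probability to episodes of every length. This is why Markov models are fitted to spells of extreme temperatures (Smith et al., 1997; Winter and Tawn, 2016). Drees et al.\ (2015) showed how to estimate the increment law nonparametrically, combining forward and backward increments through the time-change formula of Basrak and Segers (2009).

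The available theory does not justify applying the fitted tail chain to unusually long episodes. Convergence to the tail chain concerns a fixed number of steps. Point process limits (Perfekt, 1994; Resnick and Zeber, 2013) describe typical clusters, and give no relative control of exponentially rare ones. Limit theorems for estimators treat fixed lags (Drees et al., 2015; Davis et al., 2018; Drees et al., 2021) or fixed cluster sizes (Robert, 2009; Oesting and Schnurr, 2020; Buritic\'a and Wintenberger, 2023). There is also reason for doubt. At a finite threshold, each transition differs a little from that of the tail chain, and one expects these errors to multiply over $m$ steps.

We show that, under a drift condition, they do not. Let $p_m(u)$ be the probability that an exceedance of $u$ is followed by $m$ more in a row, and let $p_m$ be its limit as $u\to\infty$. Our main result implies
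\begin{equation}\label{eq:intro}
 \sup_{m\ge1}\left|\frac{p_m(u)}{p_m}-1\right|\to0,\qquad u\to\infty .
\end{equation}
The tail of the cluster size distribution converges in the same uniform sense, and to the same sequence $p_m$. If $\eps(x)$ bounds the error of the transition kernel at state $x$, the condition needed is $\int^\infty\eps(x)\,x^{-1}\log x\,\dd x<\infty$. For every slower rate, \eqref{eq:intro} can fail. On the statistical side, we estimate $p_m$ with vanishing relative error whenever $m=o(\sqrt k)$, and we show that this range is optimal. By comparison, the longest run in the sample has length $O_P(\log k)$.

The limit $p_m$ is of order $m^{-3/2}\gamma^m$ for some $\gamma<1$. This order is familiar from random walks with negative drift (Iglehart, 1974) and from weakly subcritical branching processes in random environment (Afanasyev et al., 2012). The closest result we know for a perturbed walk is that of Li et al.\ (2021) on life periods of such branching processes with immigration. It rests on generating functions, and it shows that the perturbation may or may not change $\gamma$. Aurzada et al.\ (2021) characterize exponential decay rates for Markov chains by eigenvalue problems. These works do not consider uniformity in a rising threshold, or estimation. Our perturbation series is modelled on Khas'minskii's lemma for Schr\"odinger semigroups (see Simon, 1982), and the integral test is the analogue of Bargmann's condition on the half-line. The difference is that our kernels converge only weakly and may be singular with respect to their limit.

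Section~\ref{sec:tail} collects the facts on tail chains that we need. Section~\ref{sec:approx} contains the approximation theorem and its converse. The estimator is defined in Section~\ref{sec:est} and analyzed in Section~\ref{sec:asym}, and Section~\ref{sec:ex} gives examples. All proofs are in Section~\ref{sec:app}.

We write $x^+=\max(x,0)$, $\E[\xi;B]=\E[\xi\1(B)]$, and $\dto$ for weak convergence. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the chain, but not on thresholds, time indices or the sample size. The relation $a\asymp b$ means $cb\le a\le Cb$.

\section{Tail chains and their clusters}\label{sec:tail}

Let $(X_t)_{t\in\ZZ}$ be a stationary, real-valued Markov chain such that $\bar F(u)=\PP[X_0>u]$ is regularly varying with index $-\alpha<0$. We assume throughout that, for some random variable $A\ge0$,
\[
 \mathcal L(X_1^+/x\mid X_0=x)\dto\mathcal L(A),\qquad x\to\infty .
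\]
Let $Y_0,A_1,A_2,\ldots$ be independent, with $\PP[Y_0>y]=y^{-\alpha}$ for $y\ge1$ and with each $A_t$ distributed as $A$. The \emph{tail chain} is
\[
 Y_t=Y_0\Theta_t,\qquad \Theta_t=A_1\cdots A_t,\qquad\Theta_0=1 .
\]
Only upper extremes are considered, so a switch to the lower tail counts as absorption at zero. The law of the backward increment $A_{-1}$ is the limit of $\mathcal L(X_{-1}^+/X_0\mid X_0>u)$. It is given by the time-change formula (Segers, 2007; Drees et al., 2015, Lemma~3.1): for measurable $g\ge0$,
\begin{equation}\label{eq:tc}
 \E[g(A_{-1});A_{-1}>0]=\E[A^\alpha g(1/A);A>0].
\end{equation}
In particular, $\E[A^\alpha]\le1$. Our structural assumption is that the tail chain drifts downwards in both directions of time.
\begin{description}
\item[(D)] $\E[\log A;A>0]<0$ and $\E[\log A_{-1};A_{-1}>0]<0$, where the value $-\infty$ is allowed.
\end{description}
By \eqref{eq:tc}, condition (D) says that the convex function $\varphi(r)=\E[A^r;A>0]$ has a unique minimizer $s$ on $[0,\alpha]$ and that $0<s<\alpha$. Put
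\[
 \gamma=\varphi(s)\in(0,1),\qquad \sigma^2=\varphi''(s)/\gamma .
\]
Suppose that $A$ is not concentrated on $\{0,1\}$. Then (D) holds whenever $\PP[A=0]=\PP[A_{-1}=0]$, because $\varphi(0)=\varphi(\alpha)$. This includes all chains for which neither increment has an atom at zero. It also includes all time-reversible chains, for which $s=\alpha/2$.

The run probabilities are
\[
 p_m(u)=\PP[X_1>u,\ldots,X_m>u\mid X_0>u],\qquad
 p_m=\PP[Y_1>1,\ldots,Y_m>1]=\E\Big[\min_{0\le t\le m}\Theta_t^\alpha\Big],
\]
with $p_0=1$. A cluster may dip below the threshold, and we delimit it by a second, lower threshold, as in Laurini and Tawn (2003). For $u\ge v>0$, a \emph{cluster} is a maximal stretch of values above $v$ that contains a value above $u$. Its size is its number of values above $u$. For $b\in[0,1]$, put
\[
 M_{u,v}=\#\Big\{t\ge1:X_t>u,\ \min_{1\le i\le t}X_i>v\Big\},\qquad
 M_b=\#\Big\{t\ge1:Y_t>1,\ \min_{1\le i\le t}Y_i>b\Big\}.
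\]
A finite cluster of size greater than $m$ has exactly one exceedance that is followed by precisely $m$ others. The probability that a typical cluster has size greater than $m$ is therefore
\[
 \bar\pi_{u,v}(m)=\frac{\PP[M_{u,v}=m\mid X_0>u]}{\PP[M_{u,v}=0\mid X_0>u]} .
\]
Finally, let $\chi_j=\PP[Y_j>1]=\E[\min(1,\Theta_j^\alpha)]$ be the tail dependence coefficient at lag $j$.

\begin{proposition}\label{prop:id}
Assume (D).
\begin{enumerate}
\item[(i)] $\sum_{m\ge0}p_mz^m=\exp\big(\sum_{j\ge1}\chi_jz^j/j\big)$ for $|z|<1$. Equivalently, $mp_m=\sum_{j=1}^m\chi_jp_{m-j}$.
\item[(ii)] $\PP[M_0=m]=\theta p_m$ for all $m\ge0$, where $\theta=1/\sum_{m\ge0}p_m>0$.
\item[(iii)] $p_m\asymp(1+m)^{-3/2}\gamma^m$. If $A$ has no atoms in $(0,\infty)$, then
\[
 p_m\sim\frac{\alpha\sum_{j\ge0}\gamma^{-j}p_j}{s(\alpha-s)\sigma\sqrt{2\pi}}\;m^{-3/2}\gamma^m,\qquad m\to\infty .
\]
\end{enumerate}
\end{proposition}

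These statements follow from classical fluctuation theory, which Hooghiemstra and Meester (1996) used to compute extremal indices. By (ii), the single sequence $p_m$ describes both the run lengths and the cluster sizes of the tail chain.

\section{Approximation over all durations}\label{sec:approx}

Assume (D), fix $\kappa$ with $0<\kappa<\min(s,\alpha-s)$, and put $\omega(a)=a^{s-\kappa}+a^{s+\kappa}$ for $a\ge0$. We measure the error of the transition kernel by a weighted $L^1$ distance between distribution functions. No densities are needed.
\begin{description}
\item[(K)] There is a nonincreasing function $\eps:[1,\infty)\to(0,\infty)$ such that
\begin{equation}\label{eq:K}
 \int_0^\infty\big|\PP[X_1>ax\mid X_0=x]-\PP[A>a]\big|\,\dd\omega(a)\le\eps(x)
\end{equation}
for all large $x$, and
\begin{equation}\label{eq:test}
 \int_1^\infty\eps(x)\,\frac{\log x}{x}\,\dd x<\infty .
\end{equation}
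\end{description}
For instance, $\eps(x)=O((\log x)^{-2-\delta})$ with $\delta>0$ is enough. Define
\[
 \eps_0(u)=\int_1^\infty\left|\frac{\bar F(uy)}{\bar F(u)}-y^{-\alpha}\right|\dd\omega(y),\qquad
 \eta(v)=\sum_{i=0}^\infty(i+1)\,\eps(ve^i)+\sup_{u\ge v}\eps_0(u).
\]
By \eqref{eq:test} and the Potter bounds, $\eta(v)\to0$ as $v\to\infty$. Let $T_m$ be the $m$th time $t\ge1$ at which $X_t>u$.

\begin{theorem}\label{thm:main}
Assume (D) and (K). There are constants $C$ and $v_0$ with the following property. For all $u\ge v\ge v_0$, the chain $(X_t)_{t\ge0}$ conditioned on $X_0>u$ and the tail chain can be defined on one probability space so that, for every $m\ge1$, the events $\Lambda_m=\{M_{u,v}\ge m\}$ and $\Omega_m=\{M_{v/u}\ge m\}$ satisfy
\[
 \PP[\Lambda_m\triangle\Omega_m]
 +\PP\Big[\Lambda_m,\ \max_{0\le t\le T_m}\Big|\log\frac{X_t}{uY_t}\Big|>\sqrt{\eta(v)}\Big]
 \le C\sqrt{\eta(v)}\;p_m .
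\]
\end{theorem}

Since $p_m\le\PP[\Omega_m]$, this is a bound on the relative error. Conditionally on a cluster of any length, the chain stays close to $u$ times the tail chain up to the $m$th exceedance. No mixing condition is involved.

\begin{corollary}\label{cor:main}
Assume (D) and (K). Then
\[
 \sup_{m\ge1}\left|\frac{p_m(u)}{p_m}-1\right|\le C\sqrt{\eta(u)},\qquad u\ge v_0,
\]
and, as $v\to\infty$ and $u/v\to\infty$,
\[
 \sup_{m\ge1}\left|\frac{\bar\pi_{u,v}(m)}{p_m}-1\right|\to0 .
\]
\end{corollary}

In particular, $p_m(u)\asymp m^{-3/2}\gamma^m$ at every sufficiently high \emph{fixed} threshold. From some finite threshold onwards, the exponential decay rate of the run lengths is exactly that of the tail chain.

The integral test cannot be weakened, whatever the tail chain.

\begin{theorem}\label{thm:sharp}
Let $A\ge0$ satisfy $\E[A^\alpha]\le1$ and (D), with $A_{-1}$ defined by \eqref{eq:tc}. Let $\eps:[1,\infty)\to(0,1]$ be nonincreasing, tend to zero, and violate \eqref{eq:test}. There is a stationary, geometrically ergodic Markov chain with $\bar F(x)=x^{-\alpha}/3$ for $x\ge1$ that satisfies \eqref{eq:K} for all $x>1$, and for which
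\[
 \lim_{m\to\infty}p_m(u)/p_m=0\qquad\text{for every }u\ge1 .
\]
\end{theorem}

\begin{remark}
Condition (D) cannot simply be dropped. Consider a chain that keeps its value with probability $1/2$ and otherwise draws a new Pareto variable. Its kernel converges at a polynomial rate, yet $p_m(u)/p_m=(1+u^{-\alpha})^m$. Linear autoregressions and max-autoregressions with heavy-tailed noise also violate (D), and are not covered here. We do not claim that the square root in Theorem~\ref{thm:main} is optimal.
\end{remark}

\section{Estimating the probabilities of long clusters}\label{sec:est}

Suppose that $X_0,\ldots,X_n$ are observed. For large $m$, the error in estimating $p_m$ is driven by the error in $\gamma=\E[A^s]$. Forward increments alone are unsuitable, because $A^s$ may have infinite variance. Following Drees et al.\ (2015), we use forward increments for the law of $A$ below $1$ and reweighted backward increments above $1$. To this end, define for $z\in\RR$
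\[
 H_u(z)=\frac{\PP[\max(X_0,X_1)>u,\ X_1^+\le e^zX_0^+]}{\bar F(u)},\qquad H(z)=\E[\max(1,A^\alpha);A\le e^z].
\]
Then $H_u\to H$ at continuity points, and $\PP[\log A\in\dd z]=e^{-\alpha z^+}\dd H(z)$ on $\RR$. Given a threshold $u_n$, put $N_n=\sum_{i=1}^n\1(X_{i-1}>u_n)$ and
\[
 \hat H_n(z)=\frac1{N_n}\sum_{i=1}^n\1\big(\max(X_{i-1},X_i)>u_n,\ X_i^+\le e^zX_{i-1}^+\big),\qquad
 \hat\alpha_n=\frac{N_n}{\sum_{i=1}^n\log(X_{i-1}/u_n)\1(X_{i-1}>u_n)} .
\]
For a bounded, nondecreasing, right-continuous function $\check H$ and for $\check\alpha>0$, let
\[
 p_m(\check H,\check\alpha)=\int_{\RR^m}\exp\Big\{\check\alpha\min_{0\le t\le m}(z_1+\cdots+z_t)\Big\}\prod_{t=1}^me^{-\check\alpha z_t^+}\dd\check H(z_t).
\]
Then $p_m=p_m(H,\alpha)$, and our estimator is
\[
 \hat p_{n,m}=p_m(\hat H_n,\hat\alpha_n).
\]
The recursion in Proposition~\ref{prop:id}(i) holds for any finite increment measure, so $\hat p_{n,m}$ can be computed from one-dimensional convolutions. No declustering is needed, and the threshold is the only tuning parameter.

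\section{Large sample theory}\label{sec:asym}

\subsection{Asymptotics uniformly in the duration}

Let $u_n\to\infty$ be such that $k_n=n\bar F(u_n)\to\infty$. We use two further conditions.
\begin{description}
\item[(A)] The law of $A$ has no atoms in $(0,\infty)$.
\item[(G)] There are $\xi\in(0,\alpha)$, $\varrho\in(0,1)$ and a function $V\ge1$, with $\E[V(X_0)]<\infty$ and $V(x)\asymp x^\xi$ for large $x$, such that
\[
 \big|\E[g(X_t)\mid X_0=x]-\E[g(X_0)]\big|\le C\varrho^tV(x)
\]
for all $x$, all $t\ge0$ and all measurable $g$ with $|g|\le V$.
\end{description}
Condition (G) is geometric ergodicity, in a form close to that used by Kulik et al.\ (2019). Condition (K) already provides the drift inequality $\E[(X_1^+)^s\mid X_0=x]\le\{\gamma+C\eps(x)\}x^s$ for large $x$. A nonnegative chain satisfying (K) therefore satisfies (G) if it is irreducible and aperiodic, bounded intervals are small sets, and $\E[X_1^s\mid X_0=x]$ is locally bounded (Meyn and Tweedie, 2009, Theorem~16.0.1).

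The bias is measured by
\[
 B(u)=\|H_u-H\|+\eps_0(u),\qquad \|g\|=\int_\RR|g(z)|\,e^{-\kappa|z|}\,\dd z .
\]
This quantity involves only the law of $(X_0,X_1)$, and it tends to zero by dominated convergence. Put $\vartheta=\gamma^{-1}\E[A^s\log A;A>1]$ and
\[
 \phi(x,y)=\frac{(x^+)^{\alpha-s}(y^+)^s}{\gamma\max(x,y)^\alpha}\,\1\big(\max(x,y)>1\big)-\{1+\alpha\vartheta(1-\alpha\log x)\}\,\1(x>1).
\]

\begin{theorem}\label{thm:clt}
Assume (D), (A) and (G).
\begin{enumerate}
\item[(i)] If $B(u_n)=O(k_n^{-1/2})$, then
\[
 \sup_{m\ge1}\frac1m\left|\log\frac{\hat p_{n,m}}{p_m}\right|=O_P(k_n^{-1/2}).
\]
\item[(ii)] Suppose that $B(u_n)=o(k_n^{-1/2})$, that $(\log n)^6=o(k_n)$, and that $(X_t^+)$ is jointly regularly varying. There are random variables $\Xi_n\dto N(0,\tau^2)$ such that, for every sequence $m_n\to\infty$,
\[
 \sup_{m\ge m_n}\left|\frac{\sqrt{k_n}}m\log\frac{\hat p_{n,m}}{p_m}-\Xi_n\right|=o_P(1).
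\]
Here $\tau^2=\sum_{t\in\ZZ}\lim_{u\to\infty}\E[\phi(X_0/u,X_1/u)\,\phi(X_t/u,X_{t+1}/u)]/\bar F(u)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} turns this into a statement about the chain itself, with extrapolation in level and in duration at once.

\begin{corollary}\label{cor:joint}
Assume (K), the conditions of Theorem~\ref{thm:clt}(i), and $\bar F(x)\sim cx^{-\alpha}$. If $x_n\to\infty$ and
\[
 m_n+|\log(x_n/u_n)|=o(\sqrt{k_n}),
\]
then, in probability,
\[
 \frac{(N_n/n)\,(x_n/u_n)^{-\hat\alpha_n}\,\hat p_{n,m_n}}{\PP[X_0>x_n,\ldots,X_{m_n}>x_n]}\to1 .
\]
\end{corollary}

Duration thus enters in the same way as the logarithm of the level.

\subsection{The range of extrapolation}

For $\alpha,\rho>0$, let $\mathcal C(\alpha,\rho)$ be the class of chains that satisfy (D), (K), (A) and (G) with
\[
 \bar F(x)\sim cx^{-\alpha},\qquad \eps(x)+B(x)=O(x^{-\rho}).
\]
The constants, including $\kappa$, may depend on the chain.

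\begin{theorem}\label{thm:range}
Let $(m_n)$ be a sequence of positive integers. There exist estimators $\tilde p_n=\tilde p_n(X_0,\ldots,X_n)$ such that $\tilde p_n/p_{m_n}\to1$ in probability for every chain in $\mathcal C(\alpha,\rho)$ if and only if
\[
 m_n=o\big(n^{\rho/(\alpha+2\rho)}\big).
\]
In that case, $\hat p_{n,m_n}$ with $u_n=n^{1/(\alpha+2\rho)}$ is such an estimator. The same holds with $p_{m_n}$ replaced by $p_{m_n}(x_n)$ for given $x_n\to\infty$, or by $\bar\pi_{x_n,v_n}(m_n)$ for given levels with $v_n\to\infty$ and $x_n/v_n\to\infty$.
\end{theorem}

The exponent is the one that Hall and Welsh (1984) found for estimating the tail index of independent data. Note that no uniformity over the class is asked for. Beyond the stated range, every sequence of estimators fails on some fixed chain. The proof shows that this remains true when the marginal distribution is known.

\section{Examples}\label{sec:ex}

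We verify (D) and (K) for the two families of models studied by Drees et al.\ (2015).

\subsection{Copula-based Markov processes}

Run lengths and cluster sizes are unchanged when the same strictly increasing map is applied to the chain and to the thresholds. For a given copula, we may therefore choose a convenient margin. The conclusions of Corollary~\ref{cor:main} then carry over to any continuous margin, light-tailed or not, with the thresholds transformed accordingly.

Let $(X_0,X_1)$ have an extreme-value copula and unit Fr\'echet margins, so that $\alpha=1$. Its distribution function is $\exp\{-U(x,y)\}$, where $U$ is homogeneous of order $-1$. Differentiating in $x$ gives
\[
 \PP[X_1\le ax\mid X_0=x]=\PP[A\le a]\exp\{-(U(1,a)-1)/x\}.
\]
Since $0\le U(1,a)-1\le1/a$ and $s+\kappa<1$, the left-hand side of \eqref{eq:K} is at most
\[
 \int_0^\infty\min\{1,1/(ax)\}\,\dd\omega(a)=O(x^{-(s-\kappa)}).
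\]
Hence (K) holds for \emph{every} extreme-value copula that satisfies (D). This includes the Gumbel--Hougaard, Galambos and H\"usler--Reiss copulas, apart from independence and perfect dependence.

For the Gumbel--Hougaard copula with parameter $r>1$, we have $\PP[A\le a]=(1+a^{-r})^{1/r-1}$ and
\[
 \gamma=\E[\sqrt A]=\frac{\Gamma(1-1/(2r))^2}{\Gamma(1-1/r)} .
\]
At $r=2$, this gives $\gamma\approx0.847$, whereas $p_1=\chi_1\approx0.586$. Treating the exceedance indicators as a two-state Markov chain would give $\chi_1^m$ instead of $p_m$, which is too small by an exponential factor.

\subsection{Stochastic recurrence equations}

Let $X_t=\Psi_t(X_{t-1})$ for i.i.d.\ random maps with $|\Psi_1(x)-C_1x|\le D_1$ for $x\ge1$. Suppose that $\bar F$ is regularly varying with index $-\alpha$ and that $\E[|C_1|^\alpha+D_1^\alpha]<\infty$. Then $A=C_1^+$. If (D) holds, the left-hand side of \eqref{eq:K} is at most
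\[
 \E\big|\omega(\Psi_1(x)^+/x)-\omega(C_1^+)\big|=O\big(x^{-\min(1,s-\kappa)}\big),
\]
so (K) holds too.

For an affine recursion with positive coefficients under the conditions of Kesten (1973), we have $\varphi(0)=\varphi(\alpha)=1$, and (D) is automatic. This covers squared ARCH(1) processes and squared GARCH(1,1) volatilities with Gaussian innovations.

The t-copula chain with $\nu$ degrees of freedom, correlation $r\in(-1,1)$ and $t_\nu$ margins is also of this form. Here $\alpha=\nu$ and $\Psi_1(x)=rx+\{(1-r^2)(\nu+x^2)/(\nu+1)\}^{1/2}\,T$, where $T$ has a $t_{\nu+1}$ distribution. Condition (D) follows from reversibility.

\section{Appendix}\label{sec:app}

\subsection{Random walk estimates}

Under $\tilde\PP$, let $(S_t)_{t\ge0}$ be a random walk started at zero with step law
\[
 \mu(\dd z)=\gamma^{-1}e^{sz}\PP[\log A\in\dd z],\qquad z\in\RR .
\]
By (D), it has mean zero and variance $\sigma^2\in(0,\infty)$. For measurable $g\ge0$,
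\begin{equation}\label{eq:tilt}
 \E[\Theta_l^s\,g(\log\Theta_1,\ldots,\log\Theta_l);\Theta_l>0]=\gamma^l\,\tilde\E[g(S_1,\ldots,S_l)].
\end{equation}
Write $\br z=\max(1,z)$, $I_j=(j-1,j]$ and $\beta=\sqrt\gamma$. Let $q(z)=1$ for $z>0$ and $q(z)=\beta$ for $z\le0$. Define
\[
 g_l(z,j)=\tilde\E\Big[\prod_{t=1}^lq(z+S_t);\ z+S_l\in I_j\Big],\qquad l\ge0,\ z\in\RR,\ j\in\ZZ .
\]
The next lemma is well known for a walk killed below zero; see A\"id\'ekon and Shi (2010) for the splitting argument.

\begin{lemma}\label{lem:walk}
We have $g_l(z,j)\le C\br z\br j(1+l)^{-3/2}$ and $\sum_{l\ge0}g_l(z,j)\le C\min(\br z,\br j)$.
\end{lemma}

\begin{proof}
Every nondegenerate centered walk with finite variance satisfies
\begin{equation}\label{eq:classical}
 \sup_y\tilde\PP[y\le S_l\le y+1]\le\frac C{\sqrt{1+l}},\qquad
 \tilde\PP[z+S_t>0,\ 1\le t\le l]\le\frac{C\br z}{\sqrt{1+l}} .
\end{equation}
The first bound is the Kolmogorov--Rogozin inequality, and the second is due to Kozlov (1976).

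Suppose that $z+S$ visits $(-\infty,0]$ exactly $r$ times during $1,\ldots,l$. Then one of the first $r+1$ waiting times for such a visit exceeds $l/(r+1)$. By \eqref{eq:classical} and the strong Markov property, this has probability at most $C\br z(r+1)^{3/2}l^{-1/2}$. Multiplying by $\beta^r$ and summing over $r$ gives
\begin{equation}\label{eq:soft}
 \tilde\E\prod_{t=1}^lq(z+S_t)\le C\br z(1+l)^{-1/2}.
\end{equation}
The same bound holds for the reversed walk $S_t'=S_{l-t}-S_l$. On the event $\{z+S_l\in I_j\}$, we have $q(z+S_{l-t})\le q(j+S'_t)$ and $j+S_l'\in[z,z+1)$.

For $l\ge3$, keep in $g_l$ only the factors with time indices $t$ and $l-t$, where $1\le t\le\lfloor l/3\rfloor$, and bound the latter by $q(j+S_t')$. Condition on the first and last $\lfloor l/3\rfloor$ steps and apply the first bound in \eqref{eq:classical} to the remaining steps. Then apply \eqref{eq:soft} at both ends. This proves the first assertion.

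If $z\in I_j$, it follows that
\[
 \sum_lg_l(z,j)\le C\sum_l\min\{(1+l)^{-1/2},\br j^2(1+l)^{-3/2}\}\le C\br j .
\]
The strong Markov property at the first visit to $I_j$ extends this bound to all $z$. Finally,
\[
 g_l(z,j)\le\beta^{-1}\tilde\E\Big[\prod_{t=1}^lq(j+S'_t);\ j+S_l'\in[z,z+1)\Big].
\]
Applying the bound just proved to the walk $-S$ gives $\sum_lg_l(z,j)\le C\br z$.
\end{proof}

To absorb small displacements of the path, define for $i,j\in\ZZ$
\[
 G_l(i,j)=\sum_{d=1}^\infty e^{-s(d-1)}\sum_{j'=j}^{j+2d+1}g_l(i+d,j').
\]
The term $d=1$ shows that $g_l(z,j)\le G_l(i,j)$ for $z\in I_i$. By Lemma~\ref{lem:walk},
\begin{equation}\label{eq:G}
 G_l(i,j)\le C\br i\br j(1+l)^{-3/2},\qquad\sum_lG_l(i,j)\le C\min(\br i,\br j).
\end{equation}
For a nonnegative array $h=(h_l(i))_{l\ge0,i\in\ZZ}$ and a nonnegative matrix $J$ on $\ZZ^2$, put
\begin{gather*}
 \|h\|_*=\sup_{l,i}\frac{(1+l)^{3/2}h_l(i)}{\br i}+\sup_i\sum_lh_l(i),\qquad
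 |J|=\sum_{j,j'}J(j,j')(\br j+\br{j'}),\\
 (\mathcal T_Jh)_l(i)=\sum_{t=1}^l\sum_{j,j'}G_{t-1}(i,j)\,J(j,j')\,h_{l-t}(j'),\qquad
 h^0_l(i)=\sum_{j\ge1}e^{-s(j-1)}G_l(i,j).
\end{gather*}

\begin{lemma}\label{lem:op}
\begin{enumerate}
\item[(i)] We have $\|h^0\|_*<\infty$ and $\|\mathcal T_Jh\|_*\le C|J|\,\|h\|_*$.
\item[(ii)] Let $(\mathcal F_t)$ be a filtration such that $A_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let $W_t=W_0+\log\Theta_t$, where $W_0$ is $\mathcal F_0$-measurable, and let $T'_m$ be the $m$th time $t\ge1$ with $W_t>0$. Let $\zeta_t\ge0$ be adapted and satisfy
\[
 \E[A_t^s\zeta_t\1(W_t\in I_{j'})\mid\mathcal F_{t-1}]\le\gamma J(j,j')\qquad\text{on }\{W_{t-1}\in I_j\}.
\]
Then, for $l\ge m\ge1$,
\begin{align*}
 \PP[T'_m=l\mid\mathcal F_0]&\le C\br{W_0}e^{sW_0}\,m^{-3/2}\gamma^m\beta^{l-m},\\
 \E\Big[\1(T'_m=l)\sum_{t=1}^l\zeta_t\,\Big|\,\mathcal F_0\Big]&\le C|J|\,\br{W_0}e^{sW_0}\,m^{-3/2}\gamma^m\beta^{l-m}.
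\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The claim on $h^0$ follows from \eqref{eq:G}. Split $(\mathcal T_Jh)_l(i)$ at $t=l/2$. For $t\le l/2$, use
\[
 h_{l-t}(j')\le C\|h\|_*\br{j'}(1+l)^{-3/2}\quad\text{and}\quad\sum_tG_{t-1}(i,j)\le C\br i .
\]
For $t>l/2$, use
\[
 G_{t-1}(i,j)\le C\br i\br j(1+l)^{-3/2}\quad\text{and}\quad\sum_th_{l-t}(j')\le\|h\|_* .
\]
This bounds the first part of the norm. For the second part, sum over $l$ and use $\sum_tG_{t-1}(i,j)\le C\br j$.

(ii) On $\{T_m'=l\}$, we have $W_l>0$ and $\prod_{r=1}^lq(W_r)=\beta^{l-m}$. Let $W_0\in I_i$. By \eqref{eq:tilt},
\[
 \E\Big[\1(W_l>0)\prod_{r=1}^lq(W_r)\,\Big|\,\mathcal F_0\Big]\le\gamma^le^{sW_0}h^0_l(i).
\]
Now insert the factor $\zeta_t$. Apply this bound after time $t$, the hypothesis at time $t$, and \eqref{eq:tilt} before time $t$. Summing over $t$ gives the bound $\gamma^le^{sW_0}(\mathcal T_Jh^0)_l(i)$. Both assertions follow from (i), because $\beta^{m-l}\gamma^l=\gamma^m\beta^{l-m}$.
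\end{proof}

\subsection{Proofs for Sections~\ref{sec:tail} and~\ref{sec:approx}}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Part (i) is the identity of Spitzer (1956) for the minimum of the walk $\log\Theta_t$. An atom at zero is handled by replacing $A$ with $\max(A,\delta)$ and letting $\delta\downarrow0$. Multiplying the increment measure by a constant only rescales $z$, so the identity holds for finite measures too.

For (ii), let $Q_{T,m}$ be the $(m+1)$th largest of $\Theta_0^\alpha,\ldots,\Theta_T^\alpha$. By Wendel (1960), the $(m+1)$th largest position of a random walk up to time $T$ is distributed as its maximum up to time $T-m$ plus an independent copy of its minimum up to time $m$. Treating zero as before, we get $\E[Q_{T,m}]=p_m\E[Q_{T-m,0}]$.

Give $y=r\Theta$ the measure $\alpha r^{-\alpha-1}\dd r\otimes\PP$, where $r>0$. The set on which at least $m+1$ of $y_0,\ldots,y_T$ exceed $1$ has measure $\E[Q_{T,m}]$. Its subset on which at least $m+1$ of $y_1,\ldots,y_T$ exceed $1$ has measure $\E[A^\alpha]\E[Q_{T-1,m}]$. The difference of these measures is $\PP[M^{(T)}=m]$, where $M^{(T)}=\sum_{t=1}^T\1(Y_t>1)$. Hence
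\[
 \PP[M^{(T)}=m]=p_m\PP[M^{(T-m)}=0],\qquad T>m .
\]
Let $T\to\infty$. Since $\chi_j\le\E[\Theta_j^s]=\gamma^j$, the variable $M_0$ is finite almost surely, and (ii) follows.

For (iii), put $w_m=\gamma^{-m}p_m$ and
\begin{equation}\label{eq:c}
 c_j=\gamma^{-j}\chi_j=\tilde\E[\lambda(S_j)],\qquad\lambda(z)=\min\{e^{-sz},e^{(\alpha-s)z}\}.
\end{equation}
The local limit theorem, in its lattice or nonlattice form, and \eqref{eq:classical} give $c_j\asymp j^{-1/2}$. By (i), $w_m\ge c_m/m$. The matching upper bound is Lemma~\ref{lem:op}(ii) with $l=m$ and $W_0=\log Y_0$.

In the absence of atoms, $c_m\sim(\sigma\sqrt{2\pi m})^{-1}\int\lambda$ by Stone (1965), and $\int\lambda=\alpha/\{s(\alpha-s)\}$. In the identity $mw_m=\sum_{j<m}w_jc_{m-j}$, the terms with $j>m/2$ contribute $O(1/m)=o(c_m)$. Dominated convergence for the other terms gives $mw_m/c_m\to\sum_jw_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
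Write $\eta=\eta(v)$, $\delta=\sqrt\eta$ and $L=\log(u/v)$. Take $v_0$ so large that $\delta\le1$ and that \eqref{eq:K} holds above $v_0$.

\emph{Step 1: the coupling.} Take independent uniform variables $U_0,U_1,\ldots$, with natural filtration $(\mathcal F_t)$. Generate both $X_0$ and $Y_0$ from $U_0$ by their quantile functions. Generate $A_t$ and $X_t$ from $U_t$ in the same way, using for $X_t$ the transition kernel at $X_{t-1}$. Put $R_0=X_0/u$, $A_0=Y_0$ and $R_t=X_t^+/X_{t-1}$. Let $e_t=|\log(R_t/A_t)|$, with $e_t=\infty$ if $t\ge1$ and either $X_{t-1}\le0$ or $R_tA_t=0$. Set
\[
 Z_t=\log(X_t^+/u),\qquad D_l=e_1+\cdots+e_l,\qquad\bar D_l=e_0+D_l .
\]
If $\bar D_l$ is finite, then $|Z_t-\log Y_t|\le\bar D_l$ for all $t\le l$.

Under the quantile coupling, the left-hand side of \eqref{eq:K} equals the conditional expectation of $|\omega(R_t)-\omega(A_t)|$. Moreover, $\omega(b)\le(b/a)^{s-\kappa}\omega(a)$ for $0\le b<a$. Consequently, on $\{X_{t-1}>v\}$,
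\begin{equation}\label{eq:step}
 \E\big[\{\omega(R_t)+\omega(A_t)\}\min(e_t,1)\,\big|\,\mathcal F_{t-1}\big]\le C\eps(X_{t-1}).
\end{equation}
For $t=0$, the corresponding expectation is at most $C\eps_0(u)\le C\eta$.

If $z\in I_j$ and $z+\log a\in I_{j'}$, then $a^s\le C\omega(a)e^{-\kappa|j-j'|}$. Accordingly, define
\[
 J(j,j')=C\,\eps\big(\max(v,ue^{j-1})\big)\,e^{-\kappa|j-j'|}\,\1(j>-L),
\]
with $C$ sufficiently large. Let $j_0\le1$ be the least integer above $-L$. For $j=j_0+i$, we have $\br j\le i+1$ and $ue^{j-1}\ge ve^{i-1}$. Hence $|J|\le C\eta$.

\emph{Step 2: long clusters of the chain.} Put $\Pi_l=\prod_{t=1}^lq(Z_t)\1(Z_t>-L)$, and write $\E_z$ for the coupling started from $Z_0=z$. We claim that, for $z\in I_i$,
\begin{equation}\label{eq:dom}
 \gamma^{-l}\,\E_z\big[e^{s(Z_l-z)-2sD_l}\,\Pi_l;\ Z_l\in I_j\big]\le G_l(i,j).
\end{equation}
The integrand vanishes if $D_l=\infty$. On $\{d-1\le D_l<d,\ Z_l\in I_j\}$, the exponential factor is at most $\Theta_l^se^{-s(d-1)}$. On the same event, $Z_t\le i+d+\log\Theta_t$ for $t\le l$, and $i+d+\log\Theta_l\in(j-1,j+2d+1]$. Since $q$ is nondecreasing, \eqref{eq:dom} follows from \eqref{eq:tilt} by summing over $d\ge1$.

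Define, with suprema over $z\in I_i\cap(-L,\infty)$ and with $\sup\emptyset=0$,
\[
 h_l(i)=\sup_z\gamma^{-l}e^{-sz}\E_z[\Pi_l;Z_l>0],\qquad
 h^1_l(i)=\sup_z\gamma^{-l}e^{-sz}\E_z[(1-e^{-2sD_l})\Pi_l;Z_l>0].
\]
By \eqref{eq:dom}, $h\le h^0+h^1$. Next, use the identity
\[
 1-e^{-2sD_l}=\sum_{t=1}^le^{-2sD_{t-1}}(1-e^{-2se_t}).
\]
By the Markov property at time $t$, the $t$th term contributes to $h^1_l(i)$ at most the supremum over $z$ of
\[
 \E_z\Big[\gamma^{-(t-1)}e^{s(Z_{t-1}-z)-2sD_{t-1}}\Pi_{t-1}\cdot\gamma^{-1}R_t^s(1-e^{-2se_t})\sum_{j'}\1(Z_t\in I_{j'})\,h_{l-t}(j')\Big].
\]
Applying \eqref{eq:step} at time $t$ and then \eqref{eq:dom} yields $h^1\le\mathcal T_Jh$.

The entry $(\mathcal T_Jh)_l$ involves only $h_0,\ldots,h_{l-1}$. Iterating $h\le h^0+\mathcal T_Jh$ therefore gives $h\le\sum_{r\ge0}\mathcal T_J^rh^0$. Enlarge $v_0$ so that the factor $C|J|$ in Lemma~\ref{lem:op}(i) is at most $1/2$. Then
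\[
 \|h\|_*\le C,\qquad\|h^1\|_*\le C\eta .
\]
We have $\min(\bar D_l,1)\le\min(e_0,1)+C(1-e^{-2sD_l})$ and $\br{Z_0}e^{sZ_0}\le C\omega(R_0)$. Also, $\E[\omega(R_0)]\le\E[\omega(Y_0)]+\eta\le C$. Integrating over the initial state gives
\[
 \E[\min(\bar D_l,1)\,\Pi_l;\ Z_l>0]\le C\eta\,\gamma^l(1+l)^{-3/2}.
\]
On $\Lambda_m\cap\{T_m=l\}$, we have $\Pi_l=\beta^{l-m}$ and $Z_l>0$. Sum over $l\ge m$ and use Proposition~\ref{prop:id}(iii) to obtain
\begin{equation}\label{eq:bad1}
 \PP[\Lambda_m,\ \bar D_{T_m}>\delta]\le C\eta p_m/\delta .
\end{equation}

\emph{Step 3: long clusters of the tail chain.} For $a\in\RR$, let $\Omega_m^a$ be the event that the path $\log Y_t-a$ starts above zero and is above zero at least $m$ more times before it enters $[-\infty,-L]$. These events decrease in $a$, and $\Omega_m^0=\Omega_m$.

Apply Lemma~\ref{lem:op}(ii) with $W_t=\log Y_t-\delta$ and
\[
 \zeta_t=\min(e_t,1)\,\1(\bar D_{t-1}\le\delta,\ W_{t-1}>-L).
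\]
When the indicator equals one, $Z_{t-1}\ge W_{t-1}>-L$. The hypothesis of the lemma thus follows from \eqref{eq:step} and the monotonicity of $\eps$. On $\Omega_m^\delta\cap\{\bar D_{T'_m}>\delta\}$, we have $\min(e_0,1)+\sum_{t=1}^{T'_m}\zeta_t\ge\delta$. Use the first bound of the lemma for the term with $e_0$ and the second bound for the sum. This gives
\begin{equation}\label{eq:bad2}
 \PP[\Omega_m^\delta,\ \bar D_{T'_m}>\delta]\le C\eta p_m/\delta .
\end{equation}

\emph{Step 4: conclusion.} Outside the events in \eqref{eq:bad1} and \eqref{eq:bad2}, we have $\Omega_m^\delta\subset\Lambda_m\subset\Omega_m^{-\delta}$. Since $\log Y_0$ is exponentially distributed,
\[
 \PP[\Omega_m^\delta]=e^{-\alpha\delta}\PP[\Omega_m],\qquad
 \PP[\Omega_m^{-\delta}]=\PP[\Omega_m\mid\log Y_0>\delta]\le e^{\alpha\delta}\PP[\Omega_m].
\]
Also, $\PP[\Omega_m]\le\PP[M_0\ge m]\le Cp_m$ by Proposition~\ref{prop:id}. Therefore $\PP[\Lambda_m\triangle\Omega_m]\le C(\delta+\eta/\delta)p_m$. The second probability in the theorem is bounded by \eqref{eq:bad1}. Since $\delta=\sqrt\eta$, the proof is complete.
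\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first assertion is Theorem~\ref{thm:main} with $v=u$. For the second, we show that
\begin{equation}\label{eq:deep}
 \sup_{m\ge1}\PP[M_b<m\le M_0]/p_m\to0,\qquad L=-\log b\to\infty .
\end{equation}
Apply Lemma~\ref{lem:op}(ii) with $W_t=\log Y_t$. Its first bound gives $\PP[m+\sqrt L<T'_m<\infty]\le C\beta^{\sqrt L}p_m$.

If $T'_m\le m+\sqrt L$ and $M_b<m$, then the first descent from above $0$ to $(-\infty,-L]$ takes at most $\sqrt L$ steps. So for some $t\le T'_m$ we have $W_{t-1}>-L$, $W_t\le0$ and $\log A_t\le-\sqrt L$. Let $\zeta_t$ be the indicator of these three conditions. Since $\E[\omega(A)]\le2$, the lemma applies with
\[
 J(j,j')=Ce^{-\kappa|j-j'|}\,\1(j>-L,\ j'\le0,\ j-j'\ge\sqrt L-1).
\]
Here $|J|\le C\sum_{d\ge\sqrt L-1}(L+d)(1+d)e^{-\kappa d}\to0$, which proves \eqref{eq:deep}.

By Theorem~\ref{thm:main} and \eqref{eq:deep}, $\PP[M_{u,v}\ge m\mid X_0>u]=\PP[M_0\ge m]+o(p_m)$ uniformly in $m\ge0$. Taking differences and using Proposition~\ref{prop:id}(ii), we get $\PP[M_{u,v}=m\mid X_0>u]=\{\theta+o(1)\}p_m$ uniformly in $m\ge0$. Divide by the case $m=0$.
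\end{proof}

Both negative results use the following construction. Let $\pi(\dd x)=\frac13\alpha x^{-\alpha-1}\dd x$ on $(1,\infty)$.

\begin{lemma}\label{lem:constr}
Let $P$ be a Markov kernel from $(1,\infty)$ to $[0,\infty)$ such that $\pi P\le\pi$ on $(1,\infty)$. Suppose that $\int y^sP(x,\dd y)\le\gamma_1x^s$ for some $s\in(0,\alpha)$ and $\gamma_1<1$. From every state $x\le1$, let the chain move into $(1,\infty)$ according to the measure $\frac32(\pi-\pi P)$, and otherwise to $0$. The resulting chain satisfies (G), and its stationary law agrees with $\pi$ on $(1,\infty)$.
\end{lemma}

\begin{proof}
Any initial law that agrees with $\pi$ on $(1,\infty)$ puts mass $2/3$ on $(-\infty,1]$. After one step, it again agrees with $\pi$ on $(1,\infty)$. All such initial laws have the same image, which is therefore stationary.

The set $(-\infty,1]$ is an atom, and the chain remains in it with probability at least $1/2$. Let $V=1$ on the atom and $V(x)=Kx^s$ for $x>1$, where $\gamma_1+1/K<1$. Then $PV\le(\gamma_1+1/K)V$ outside the atom, and the one-step mean of $V$ from the atom is finite. Thus the atom is accessible and aperiodic, and (G) follows from Meyn and Tweedie (2009, Theorem~16.0.1).
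\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
From $x>1$, let the chain move to $0$ with probability $\eps(x)/2$ and to $xA$ otherwise. Then $\pi P\le\E[A^\alpha]\pi$ on $(1,\infty)$, so Lemma~\ref{lem:constr} applies. The left-hand side of \eqref{eq:K} equals $\eps(x)\E[\omega(A)]/2\le\eps(x)$. With $\Omega_m=\{Y_1>1,\ldots,Y_m>1\}$,
\begin{equation}\label{eq:kill}
 \frac{p_m(u)}{p_m}=\E\Big[\prod_{t=0}^{m-1}\{1-\eps(uY_t)/2\}\,\Big|\,\Omega_m\Big].
\end{equation}
Let $\tau_z$ be the first time at which $z+S_t\le0$. For $z>0$ and $t\ge1$, optional stopping and \eqref{eq:classical} give
\[
 \tilde\E[(z+S_t)^2;\tau_z>t]\le z^2+\sigma^2\tilde\E[\min(\tau_z,t)]\le z^2+C\br z\sqrt t .
\]
For $1\le t\le m/2$, apply Lemma~\ref{lem:op}(ii) after time $t$ and \eqref{eq:tilt} before it. This yields
\[
 \E[\log Y_t\mid\Omega_m]\le C\int_0^\infty e^{-(\alpha-s)z}\,\tilde\E[1+(z+S_t)^2;\tau_z>t]\,\dd z\le C\sqrt t .
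\]

We finish as in the proof of Jeulin's lemma. Fix $K>0$ and put $a_t=\eps(ue^{K\sqrt t})$. Since \eqref{eq:test} fails, $\sum_ta_t=\infty$. Moreover, $\PP[\log Y_t>K\sqrt t\mid\Omega_m]\le C/K$. Apply Markov's inequality to $\sum_{t\le m/2}a_t\1(\log Y_t>K\sqrt t)$. With conditional probability at least $1-2C/K$,
\[
 \sum_{1\le t\le m/2}\eps(uY_t)\ge\frac12\sum_{1\le t\le m/2}a_t .
\]
Hence the limit superior of \eqref{eq:kill} as $m\to\infty$ is at most $2C/K$. Let $K\to\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:asym}}

The main step is an expansion of $\log p_m$ that is uniform in $m$. For $(\check H,\check\alpha)$ as in Section~\ref{sec:est}, put
\[
 \Delta=\|\check H-H\|+|\check\alpha-\alpha|,\qquad
 \ell(\check H,\check\alpha)=\gamma^{-1}\int e^{sz-\alpha z^+}\dd(\check H-H)(z)-\vartheta(\check\alpha-\alpha).
\]

\begin{lemma}\label{lem:exp}
Assume (D) and (A). Then $|\ell(\check H,\check\alpha)|\le C\Delta$. For every $\delta>0$ there are $C_\delta,\Delta_\delta>0$ such that, whenever $\Delta\le\Delta_\delta$,
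\[
 \left|\log\frac{p_m(\check H,\check\alpha)}{p_m}-m\,\ell(\check H,\check\alpha)\right|\le(C_\delta+\delta m)\Delta\qquad\text{for all }m\ge1 .
\]
\end{lemma}

\begin{proof}
\emph{The exponential rate.} Let $f$ be absolutely continuous with $|f(z)|+|f'(z)|\le Ce^{-\kappa|z|}$. Integration by parts gives $|\int f\,\dd(\check H-H)|\le C\Delta$. Since $\kappa<\min(s,\alpha-s)$, this applies to $f(z)=g(z)e^{rz-\check\alpha z^+}$, uniformly for $(r,\check\alpha)$ near $(s,\alpha)$. Here $g$ may be a fixed polynomial, or any $1$-Lipschitz function with $g(0)=0$. In particular, $|\ell|\le C\Delta$.

It follows that $\check\varphi(r)=\int e^{rz-\check\alpha z^+}\dd\check H(z)$ and its first four derivatives are within $C\Delta$ of those of $\varphi$ near $s$. As $\varphi''(s)>0$, the function $\check\varphi$ has a minimizer $\check s=s+O(\Delta)$. Its minimum is $\check\gamma=\check\varphi(s)+O(\Delta^2)$, and so
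\begin{equation}\label{eq:gamma}
 \log(\check\gamma/\gamma)=\ell(\check H,\check\alpha)+O(\Delta^2).
\end{equation}
The probability measure $\check\mu(\dd z)=\check\gamma^{-1}e^{\check sz-\check\alpha z^+}\dd\check H(z)$ is centered. Its first four moments tend to those of $\mu$ as $\Delta\to0$. Moreover,
\begin{equation}\label{eq:W1}
 \Big|\int g\,\dd(\check\mu-\mu)\Big|\le C\Delta\qquad\text{for all $1$-Lipschitz }g .
\end{equation}

\emph{A uniform local limit theorem.} Let $\mathcal N_j$ be the set of convolutions of $j$ factors, each equal to $\mu$ or $\check\mu$. Let $n_\sigma$ be the $N(0,\sigma^2)$ density. For every piecewise continuous $g$ with $|g(z)|\le Ce^{-\kappa|z|}$, we have, as $\Delta\to0$ and $j\to\infty$,
\begin{equation}\label{eq:llt}
 \sup_{\nu\in\mathcal N_j}\sup_{y\in\RR}\Big|\sqrt j\int g(y+z)\,\nu(\dd z)-n_\sigma(y/\sqrt j)\int g(z)\,\dd z\Big|\to0 .
\end{equation}
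The usual proof of Stone's theorem applies, as follows. By the moment convergence, the characteristic functions of $\mu$ and $\check\mu$ are bounded in modulus by $e^{-ct^2}$ on a fixed neighbourhood of zero. For the same reason, the characteristic function of $\nu$ at $t/\sqrt j$ tends to $e^{-\sigma^2t^2/2}$. By (A) and \eqref{eq:W1}, both moduli stay bounded away from one on compact sets not containing zero. Fourier inversion and dominated convergence now give \eqref{eq:llt} for continuous integrable $g$ whose Fourier transform has compact support. A general $g$ lies between two such functions whose integrals are arbitrarily close, and \eqref{eq:llt} follows.

\emph{The coefficients $c_j$.} Define $\check\lambda$ and $\check c_j=\int\check\lambda\,\dd\check\mu^{*j}$ as in \eqref{eq:c}, using $\check s$ and $\check\alpha$. Then $|\check\lambda(z)-\lambda(z)|\le C\Delta e^{-\kappa|z|}$. Replace the $j$ factors $\check\mu$ by $\mu$ one at a time and use \eqref{eq:W1}. This gives
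\[
 |\check c_j-c_j|\le C\Delta\int e^{-\kappa|z|}\,\check\mu^{*j}(\dd z)+Cj\Delta\sup_{\nu\in\mathcal N_{j-1}}\sup_y\Big|\int\lambda'(y+z)\,\nu(\dd z)\Big| .
\]
By \eqref{eq:llt}, the first integral is $O(j^{-1/2})$. The supremum is $o(j^{-1/2})$, because $\int\lambda'(z)\,\dd z=0$. Recall that $c_j\asymp j^{-1/2}$. For small $\Delta$, we also have $\check c_j\ge c_j/2$ for all $j$: use \eqref{eq:llt} for large $j$ and the last display for the remaining $j$. Hence, for each $\delta>0$ and all sufficiently small $\Delta$,
\begin{equation}\label{eq:cj}
 |\log(\check c_j/c_j)|\le(C_\delta+\delta j)\Delta\qquad\text{for all }j\ge1 .
\end{equation}

\emph{From $c_j$ to $p_m$.} By Proposition~\ref{prop:id}(i),
\[
 w_m=\gamma^{-m}p_m=\sum_{r=1}^m\frac1{r!}\sum_{\substack{j_1,\ldots,j_r\ge1\\ j_1+\cdots+j_r=m}}\ \prod_{i=1}^r\frac{c_{j_i}}{j_i},
\]
and likewise for $\check w_m=\check\gamma^{-m}p_m(\check H,\check\alpha)$. After division by $w_m$, the terms of the outer sum define the law of a random index $K_m\in\{1,\ldots,m\}$. By \eqref{eq:cj},
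\[
 e^{-\delta m\Delta}\E[e^{-C_\delta\Delta K_m}]\le\check w_m/w_m\le e^{\delta m\Delta}\E[e^{C_\delta\Delta K_m}].
\]
Doubling every $c_j$ squares the generating function of $(w_m)$. Therefore
\[
 \E[2^{K_m}]=\sum_{j=0}^mw_jw_{m-j}/w_m\le C,
\]
since $w_m\asymp(1+m)^{-3/2}$. If $C_\delta\Delta\le\log2$, Jensen's inequality now gives $|\log(\check w_m/w_m)|\le(CC_\delta+\delta m)\Delta$. Combine this with \eqref{eq:gamma} and rename the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $\psi(x)=(1+\log x)\1(x>1)$. Let $f$ satisfy $|f(x,y)|\le\psi(x)+\psi(y)$, and write $f_i=f(X_{i-1}/u,X_i/u)$. For large $u$, we have $\psi(x/u)\le Cu^{-\xi}V(x)$. By (G), $\E[V(X_1)\mid X_0=x]\le CV(x)$. Hence $|\E[f_i\mid X_{i-1}=x]|\le Cu^{-\xi}V(x)$. For $t\ge1$, condition (G) and the Potter bounds give
\begin{equation}\label{eq:cov}
 |\operatorname{cov}(f_1,f_{1+t})|\le C\varrho^tu^{-\xi}\E[|f_1|V(X_1)]\le C\varrho^tu^{-\xi}\E[\psi(X_0/u)V(X_0)]\le C\varrho^t\bar F(u).
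\end{equation}
The final bound also holds for $t=0$. So any sum of $r$ distinct terms $f_i$ has variance at most $Cr\bar F(u)$, uniformly in $f$.

(i) Apply this variance bound to the sum defining $N_n\hat H_n(z)$, and integrate over $z$. We obtain $\E\|(N_n/k_n)\hat H_n-H_{u_n}\|\le Ck_n^{-1/2}$. The bound also applies to $N_n$ and to the denominator of $\hat\alpha_n$. Furthermore,
\[
 \big|\E[\log(X_0/u)\mid X_0>u]-1/\alpha\big|\le\int_1^\infty\Big|\frac{\bar F(uy)}{\bar F(u)}-y^{-\alpha}\Big|\frac{\dd y}y\le C\eps_0(u).
\]
With the bias condition, this yields
\begin{equation}\label{eq:rate}
 |N_n/k_n-1|+\|\hat H_n-H\|+|\hat\alpha_n-\alpha|=O_P(k_n^{-1/2}).
\end{equation}
Assertion (i) follows from Lemma~\ref{lem:exp}.

(ii) Take $\Xi_n=\sqrt{k_n}\,\ell(\hat H_n,\hat\alpha_n)$. The uniform approximation follows from Lemma~\ref{lem:exp} and \eqref{eq:rate}, since $\delta$ is arbitrary. Write $\phi_i=\phi(X_{i-1}/u_n,X_i/u_n)$. Linearizing the two ratios gives $\Xi_n=k_n^{-1/2}\sum_{i=1}^n\phi_i+o_P(1)$. Since $|\E[\phi_i]|\le CB(u_n)\bar F(u_n)$, the summands may be centered.

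The function $\phi$ vanishes when $\max(x,y)\le1$, is continuous off the lines $x=1$ and $y=1$, and grows logarithmically. Joint regular variation and the Potter bounds therefore show that the limits defining $\tau^2$ exist. They are also the limits of $\operatorname{cov}(\phi_1,\phi_{1+t})/\bar F(u_n)$, and they are summable by \eqref{eq:cov}.

Truncate $\phi_i$ at $\pm K\log n$. For large $K$, the Potter bounds show that the removed part has first and second absolute moments of order $O(n^{-2}\bar F(u_n))$, so it is negligible. Divide the indices into alternating long and short blocks, of lengths $r_n=\lceil(\log n)^2\rceil$ and $l_n=\lceil(\log n)^{3/2}\rceil$. By \eqref{eq:cov}, the short blocks and the incomplete final block together have variance $o(k_n)$.

By (G), the $\beta$-mixing coefficient of the chain at lag $t$ is at most $C\varrho^t$. The long blocks may thus be replaced by independent copies, at a total variation cost of $O(n\varrho^{l_n})=o(1)$ (Eberlein, 1984). Each centered long block sum is bounded by $C(\log n)^3=o(\sqrt{k_n})$. By \eqref{eq:cov} and dominated convergence, its variance is $r_n\bar F(u_n)\{\tau^2+o(1)\}$. The Lindeberg theorem gives $\Xi_n\dto N(0,\tau^2)$.
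\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
The denominator equals $\bar F(x_n)p_{m_n}(x_n)$. By \eqref{eq:rate} and $\bar F(x)\sim cx^{-\alpha}$, we have $(N_n/n)(x_n/u_n)^{-\hat\alpha_n}/\bar F(x_n)\to1$ in probability. By Theorem~\ref{thm:clt}(i) and Corollary~\ref{cor:main}, also $\hat p_{n,m_n}/p_{m_n}(x_n)\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
By Corollary~\ref{cor:main}, the three targets are asymptotically equivalent for each chain in the class. It suffices to treat $p_{m_n}$. The stated choice of $u_n$ gives $\sqrt{k_n}\asymp n^{\rho/(\alpha+2\rho)}$ and $B(u_n)=O(k_n^{-1/2})$. Sufficiency thus follows from Theorem~\ref{thm:clt}(i).

For necessity, choose a subsequence $(n_j)$ such that $y_j=n_j^{1/(\alpha+2\rho)}$ satisfies $m_{n_j}\ge cy_j^\rho$, $y_1\ge e$ and $y_{j+1}\ge ey_j$.

\emph{A family of chains with one marginal law.} Let $f_0$ be the probability density proportional to $e^{-\alpha w/2}\1(|w|\le1)$. Let $g(w)=e^{-\alpha w/2}g_0(w)$, where $g_0\ge0$ is smooth, even, not identically zero, and compactly supported in $(-1,1)$. Let $\Phi$ be a smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $b\in\{0,1\}^{\mathbb N}$ and a small constant $c_0>0$, put
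\[
 a(z)=\sum_{j\ge1}b_j\delta_j\,\Phi(z-\log y_j),\qquad\delta_j=c_0y_j^{-\rho}.
\]
Then $|a(z)-a(\infty)|+|a'(z)|\le Cc_0e^{-\rho z}$ for $z\ge0$. Given $X_0=e^z>1$, let $\log(X_1/X_0)$ have density
\begin{equation}\label{eq:pert}
 f_0(w)+\{a'(z)-\alpha a(z)\}g'(w)-a(z)g''(w).
\end{equation}
For small $c_0$, this is a probability density that is at least $f_0/2$. At $w=z_1-z$, the perturbation in \eqref{eq:pert}, multiplied by $e^{-\alpha z}$, equals
\[
 \frac{\partial^2}{\partial z\,\partial z_1}\big\{e^{-\alpha z}a(z)\,g(z_1-z)\big\}.
\]
Its integral over $z>0$ vanishes. Hence $\pi P$ is the same as for $a=0$. Since $\int e^{\alpha w}f_0(w)\,\dd w=1$, we have $\pi P\le\pi$ on $(1,\infty)$, with equality on $(e,\infty)$. For small $c_0$, Lemma~\ref{lem:constr} applies with $s=\alpha/2$. It yields stationary chains with laws $\PP_b$, all with the same marginal law and the same transitions from the atom.

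The limiting density of $\log A$ is $f_0-a(\infty)(\alpha g'+g'')$. Therefore
\[
 \varphi(r)=\int e^{rw}f_0(w)\,\dd w+a(\infty)\,r(\alpha-r)\int e^{rw}g(w)\,\dd w .
\]
This function is symmetric about $\alpha/2$, so (D) and (A) hold with $s=\alpha/2$. At state $x>1$, the law of the increment is supported in $[1/e,e]$, and it is within $O(x^{-\rho})$ of its limit in total variation. Jumps from the atom do not exceed $e$, and the marginal tail is exactly Pareto. Hence $\eps(x)+B(x)=O(x^{-\rho})$, and every $\PP_b$ belongs to $\mathcal C(\alpha,\rho)$.

\emph{Changing one coordinate.} Let $b^j$ be $b$ with its $j$th coordinate flipped. The two kernels differ only at states above $y_j$, where their chi-square divergence is at most $C\delta_j^2$. The Kullback--Leibler divergence between the two laws of $(X_0,\ldots,X_{n_j})$ is thus at most $Cn_jy_j^{-\alpha}\delta_j^2=Cc_0^2$. By Pinsker's inequality, we may choose $c_0$ so that their total variation distance is at most $1/2$.

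Fix $b$ and apply Lemma~\ref{lem:exp} at $\PP_b$, with $\check H$ belonging to $\PP_{b^j}$ and $\check\alpha=\alpha$. Then $\Delta\le C\delta_j$ and $|\ell|\ge\delta_j(\alpha^2/4)\int g_0$. Moreover, $m_{n_j}\to\infty$ and $m_{n_j}\delta_j\ge cc_0$. So there is a constant $c_*>0$, not depending on $b$, such that the two values of $\log p_{m_{n_j}}$ differ by more than $2c_*$ for all $j\ge j_0(b)$.

For given estimators $\tilde p_n$, put
\[
 r_j(b)=\PP_b\big[\tilde p_{n_j}/p_{m_{n_j}}\notin[e^{-c_*},e^{c_*}]\big].
\]
The two preceding paragraphs give $r_j(b)+r_j(b^j)\ge1/2$ for $j\ge j_0(b)$. Now let the coordinates of $b$ be independent fair bits. Since $b^j$ has the same law as $b$, Fatou's lemma gives $\liminf_j\E[r_j(b)]\ge1/4$. If the estimators were consistent under every $\PP_b$, dominated convergence would give $\E[r_j(b)]\to0$. This is a contradiction.
\end{proof}

\section*{References}
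\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Afanasyev, V.~I., C.~B\"oinghoff, G.~Kersting, and V.~A. Vatutin (2012). Limit theorems for weakly subcritical branching processes in random environment. \emph{J. Theoret. Probab.} 25, 703--732.
\item A\"id\'ekon, E. and Z.~Shi (2010). Weak convergence for the minimal position in a branching random walk: a simple proof. \emph{Period. Math. Hungar.} 61, 43--54.
\item Aurzada, F., S.~Mukherjee, and O.~Zeitouni (2021). Persistence exponents in Markov chains. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 1411--1441.
\item Basrak, B. and J.~Segers (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.
\item Buritic\'a, G. and O.~Wintenberger (2023). On the asymptotics of extremal $\ell^p$-blocks cluster inference. arXiv:2212.13521.
\item Davis, R.~A., H.~Drees, J.~Segers, and M.~Warcho\l{} (2018). Inference on the tail process with application to financial time series modeling. \emph{J. Econometrics} 205, 508--525.
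\item de Haan, L. and A.~Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Drees, H., A.~Jan{\ss}en, and S.~Neblung (2021). Cluster based inference for extremes of time series. \emph{Stochastic Process. Appl.} 142, 1--33.
\item Drees, H., J.~Segers, and M.~Warcho\l{} (2015). Statistics for tail processes of Markov chains. \emph{Extremes} 18, 369--402.
\item Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. \emph{Statist. Probab. Lett.} 2, 291--293.
\item Hall, P. and A.~H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Hooghiemstra, G. and L.~E. Meester (1996). Computing the extremal index of special Markov chains and queues. \emph{Stochastic Process. Appl.} 65, 171--185.
\item Iglehart, D.~L. (1974). Random walks with negative drift conditioned to stay positive. \emph{J. Appl. Probab.} 11, 742--751.
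\item Jan{\ss}en, A. and J.~Segers (2014). Markov tail chains. \emph{J. Appl. Probab.} 51, 1133--1153.
\item Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 207--248.
\item Kozlov, M.~V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \emph{Theory Probab. Appl.} 21, 791--804.
\item Kulik, R., P.~Soulier, and O.~Wintenberger (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. \emph{Stochastic Process. Appl.} 129, 4209--4238.
\item Laurini, F. and J.~A. Tawn (2003). New estimators for the extremal index and other cluster characteristics. \emph{Extremes} 6, 189--211.
\item Li, D., V.~Vatutin, and M.~Zhang (2021). Subcritical branching processes in random environment with immigration stopped at zero. \emph{J. Theoret. Probab.} 34, 874--896.
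\item Meyn, S. and R.~L. Tweedie (2009). \emph{Markov Chains and Stochastic Stability} (2nd ed.). Cambridge University Press.
\item Oesting, M. and A.~Schnurr (2020). Ordinal patterns in clusters of subsequent extremes of regularly varying time series. \emph{Extremes} 23, 521--545.
\item Perfekt, R. (1994). Extremal behaviour of stationary Markov chains with applications. \emph{Ann. Appl. Probab.} 4, 529--548.
\item Resnick, S.~I. and D.~Zeber (2013). Clustering of Markov chain exceedances. \emph{Bernoulli} 19, 1419--1448.
\item Robert, C.~Y. (2009). Inference for the limiting cluster size distribution of extreme values. \emph{Ann. Statist.} 37, 271--310.
\item Segers, J. (2007). Multivariate regular variation of heavy-tailed Markov chains. arXiv:math/0701411.
\item Simon, B. (1982). Schr\"odinger semigroups. \emph{Bull. Amer. Math. Soc.} 7, 447--526.
\item Smith, R.~L. (1992). The extremal index for a Markov chain. \emph{J. Appl. Probab.} 29, 37--45.
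\item Smith, R.~L., J.~A. Tawn, and S.~G. Coles (1997). Markov chain models for threshold exceedances. \emph{Biometrika} 84, 249--268.
\item Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.
\item Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36, 546--551.
\item Wendel, J.~G. (1960). Order statistics of partial sums. \emph{Ann. Math. Statist.} 31, 1034--1044.
\item Winter, H.~C. and J.~A. Tawn (2016). Modelling heatwaves in central France: a case-study in extremal dependence. \emph{J. R. Stat. Soc. Ser. C} 65, 345--365.
\end{list}

\end{document}
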